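# The Policy Gradient Theorem by Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient theorem of Sutton, McAllester, Singh, and Mansour expresses the gradient of performance through the action values and state distribution of the current policy. Its shortest known proof has two parts: an exact formula for the difference between two policies, and the continuity of the state distribution. We give a proof that keeps only the sign of the first, which is Howard's policy improvement principle, and drops the second. The idea is to trap a small change of policy between two small changes of reward. One argument covers the average-reward, discounted, and episodic cases, and it proves that the gradient exists. The form of the theorem with function approximation follows at once. The same comparison yields convergence of policy iteration, under a uniformity condition that is automatic with discounting and cannot be omitted without it.

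&nbsp;

A change in a policy alters both the actions taken and the states in which they are taken. The main result of Sutton, McAllester, Singh, and Mansour (2000) is that the gradient of performance can nevertheless be computed from the current state distribution and action values, or from a suitable approximation of those values. Existing proofs all control, in some way, how long-run behavior varies with the policy. They differentiate a value function, a stationary distribution, or the law of a trajectory, or they show that one of these is continuous, or they expand it in a series.

A change in the *rewards* is much easier to analyze. If an agent keeps its policy $\pi$ and receives a bonus $b(s)$ at each visit to $s$, then its state distribution $d^\pi$ does not move, and its performance $\rho$ rises by exactly $\sum_s d^\pi(s)b(s)$.

Here we reduce the first kind of change to the second. Let $\theta$ be the policy parameter, let $Q^\pi$ be the action values, and put

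$$g(s)=\sum_a \frac{\partial\pi(s,a)}{\partial\theta}\,Q^\pi(s,a). \tag{1}$$

Offer the agent a choice: stay at $\theta$ and collect a bonus slightly below $h^Tg(s)$, or move to $\theta+h$ and collect no bonus. For small $h$, moving for a single step is the better choice in every state. By policy improvement, moving for good is then better too. If the bonus is slightly above $h^Tg(s)$, staying is better. So the move is worth $\sum_s d^\pi(s)\,h^Tg(s)$ to first order, which is the theorem. The appendix makes this rigorous in a few lines, including a proof of the improvement principle.

That principle is due to Howard (1960). Van Dijk and Puterman (1988) used the value function of one Markov reward process to bound the performance of a nearby one. Combining a comparison principle with a first-order correction and a little slack is familiar from the perturbed test function method for differential equations (Evans, 1989). Our contribution is the two-bonus derivation of the gradient, for which we know of no earlier source.

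## 1 Policy Gradient by Comparison

We keep the setting and notation of Sutton et al. (2000). A Markov decision process (MDP) has states $s\in\mathcal S$, actions $a\in\mathcal A$, transition probabilities $\mathcal P^a_{ss'}$, and expected rewards $\mathcal R^a_s$. We take $\mathcal S$ and $\mathcal A$ finite, and treat countable sets at the end of the appendix. The policy $\pi(s,a)$ is a differentiable function of $\theta\in\mathbb R^l$. Its derivative need not be continuous, and its probabilities may vanish.

In the *average-reward* formulation, $d^\pi(s)=\lim_t \Pr\{s_t=s\mid s_0,\pi\}$ is assumed to exist for each policy and not to depend on $s_0$. We set $\gamma=1$ and

$$\rho(\pi)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n E\{r_t\mid\pi\},\qquad Q^\pi(s,a)=\sum_{t\ge1}E\{r_t-\rho(\pi)\mid s,a,\pi\},$$

where conditioning on $s,a$ fixes the first state and action.

In the *start-state* formulation, $s_0$ is given, $d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr\{s_t=s\mid s_0,\pi\}$, and

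$$\rho(\pi)=\sum_{t\ge1}\gamma^{t-1}E\{r_t\mid s_0,\pi\},\qquad Q^\pi(s,a)=\sum_{t\ge1}\gamma^{t-1}E\{r_t\mid s,a,\pi\}.$$

Either $0\le\gamma<1$, or $\gamma=1$ and the task is episodic, meaning that under each policy the expected time to termination is finite from every state. In that case $\mathcal S$ consists of the nonterminal states, and all rewards and values are zero after termination.

In both formulations $\rho(\pi)=\sum_s d^\pi(s)\sum_a\pi(s,a)\mathcal R^a_s$. The definitions make sense whatever the rewards are,¹ and they are linear in the rewards. Let a subscript $b$ indicate that $\mathcal R^a_s$ has been replaced by $\mathcal R^a_s+b(s)$. Then

$$\rho_b(\pi)=\rho(\pi)+\sum_s d^\pi(s)b(s),\qquad\text{and}\qquad Q^\pi_b-Q^\pi\ \text{ is linear in } b. \tag{2}$$

**Theorem 1 (Policy Gradient).** In both formulations, $\rho$ is differentiable in $\theta$, and

$$\frac{\partial\rho}{\partial\theta}=\sum_s d^\pi(s)\sum_a\frac{\partial\pi(s,a)}{\partial\theta}\,Q^\pi(s,a). \tag{3}$$

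**Proof:** The appendix gives the whole argument.

Sutton et al. obtained (3) by differentiating the Bellman equation. They took the differentiability of the values for granted and finished each formulation by a different calculation. Other routes use likelihood ratios (Williams, 1992), perturbation of the stationary distribution (Schweitzer, 1968; Cao and Chen, 1997; Marbach and Tsitsiklis, 2001), or duality and Danskin's theorem (Nachum and Dai, 2020). Lee and Ryu (2026) treat multichain MDPs, which lie outside the present setting.

The simplest earlier proof we know that covers both formulations is the sensitivity argument of Cao (2007), as presented by Wu et al. (2022) and Wu (2025). It first establishes the performance difference formula (see also Kakade and Langford, 2002),

$$\rho(\pi')-\rho(\pi)=\sum_s d^{\pi'}(s)\sum_a[\pi'(s,a)-\pi(s,a)]\,Q^\pi(s,a), \tag{4}$$

and then lets $\pi'\to\pi$. That step requires $d^{\pi'}\to d^\pi$, which needs its own proof (see, e.g., Arda and Eryilmaz, 2026, Appendix B.3). One can instead expand the difference in an operator series and bound the tail (Cao, 1998; Tang, Valko, and Munos, 2020).

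Our proof is simpler in the following sense. In place of (4) it uses only the weaker fact that a gain in every state is a gain overall. In place of the continuity lemma or the series it uses only the linearity (2). The quantities $d^{\pi'}$ and $Q^{\pi'}$ never appear, no matrix is inverted, and no derivative is exchanged with a limit. The comparison is between complete proofs: if smoothness is simply assumed, several of the earlier calculations are also only a few lines long.

## 2 Policy Gradient with a Compatible Critic

The passage from true to approximate values is already immediate in Sutton et al., and we include their argument for completeness. Let $f_w(s,a)$ be an approximator, or critic, that is differentiable in $w\in\mathbb R^l$.

**Theorem 2 (Policy Gradient with a Compatible Critic).** Suppose that $\pi(s,a)\frac{\partial f_w(s,a)}{\partial w}=\frac{\partial\pi(s,a)}{\partial\theta}$ for all $s,a$, and that

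$$\sum_s d^\pi(s)\sum_a\pi(s,a)\,[Q^\pi(s,a)-f_w(s,a)]\,\frac{\partial f_w(s,a)}{\partial w}=0. \tag{5}$$

Then (3) holds with $f_w$ in place of $Q^\pi$.

**Proof:** By the first hypothesis, the left side of (5) is the difference between the right side of (3) and the same expression with $f_w$ in place of $Q^\pi$. Q.E.D.

## 3 Application to Bounding the Remainder

Choosing the slack in the bonus explicitly gives an error bound. Call $H\ge1$ a *horizon* for $\pi$ if all rewards bounded in absolute value by $1$ give action values under $\pi$ bounded in absolute value by $H$. By linearity every policy has a horizon, and with discounting $H=1/(1-\gamma)$ serves for all policies. In either formulation $\sum_s d^\pi(s)\le H$.

Let $R=\max_{s,a}|\mathcal R^a_s|$, and let $\pi'$ be a policy with $\delta=\max_s\sum_a|\pi'(s,a)-\pi(s,a)|\le 1/(2H)$. Put

$$u(s)=\sum_a[\pi'(s,a)-\pi(s,a)]\,Q^\pi(s,a),\qquad \eta=2RH^2\delta^2 .$$

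Each of the bonuses $b=u\pm\eta$ satisfies $|b|\le 2RH\delta$, so $|Q^\pi_b-Q^\pi|\le2RH^2\delta$. Hence $\sum_a[\pi'(s,a)-\pi(s,a)]Q_b^\pi(s,a)$ is within $\eta$ of $u(s)$. The lemma in the appendix, applied to each bonus, gives

$$\Big|\rho(\pi')-\rho(\pi)-\sum_s d^\pi(s)u(s)\Big|\le 2RH^3\delta^2. \tag{6}$$

Bounds of this kind are well known in the discounted case (Kakade and Langford, 2002; Schulman et al., 2015), where they are proved by comparing the state distributions of the two policies.

## 4 Convergence of Policy Iteration with a Compatible Critic

From (6) we recover the convergence theorem of Sutton et al. Our statement adds the hypothesis of a common horizon. This always holds with discounting, and we show below that the undiscounted statements are false if it is omitted.

**Theorem 3 (Policy Iteration with a Compatible Critic).** Suppose that $\pi$ has bounded second derivatives in $\theta$, and that one horizon $H$ serves for all $\theta$. Let $\alpha_k\ge0$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Starting from any $\theta_0$, let

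$$\theta_{k+1}=\theta_k+\alpha_k\sum_s d^{\pi_k}(s)\sum_a\frac{\partial\pi_k(s,a)}{\partial\theta}f_{w_k}(s,a),$$

where $\pi_k$ is the policy at $\theta_k$ and $f_{w_k}$ satisfies the hypotheses of Theorem 2 for $\pi_k$. Then $\rho(\pi_k)$ converges and $\partial\rho(\pi_k)/\partial\theta\to0$.

**Proof:** Write $G=\partial\rho/\partial\theta$. Because $\pi$ and its second derivatives are bounded, Taylor's formula with a unit step bounds its first derivatives. Thus $G$ is bounded by (3), and also $|\rho|\le RH$. There is therefore a $C>0$ such that, for all $\theta$ and $h$,

$$|\rho(\theta+h)-\rho(\theta)-h^TG(\theta)|\le C|h|^2. \tag{7}$$

For small $h$ this follows from (6), since $\delta=O(|h|)$ and $u=h^Tg+O(|h|^2)$ uniformly in $\theta$. For the remaining $h$ it follows from the bounds on $\rho$ and $G$.

The rest is a standard argument for gradient ascent (cf. Bertsekas and Tsitsiklis, 1996; Bottou, Curtis, and Nocedal, 2018). Apply (7) to the three sides of the triangle $\theta,\ \theta+h,\ \theta+h+v$, where $|v|=|h|$. This gives $|v^T[G(\theta+h)-G(\theta)]|\le6C|h|^2$, so $G$ is Lipschitz.

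By Theorem 2, $\theta_{k+1}=\theta_k+\alpha_kG_k$ with $G_k=G(\theta_k)$. Once $\alpha_k\le1/(2C)$, (7) shows that each step raises $\rho$ by at least $\alpha_k|G_k|^2/2$. Hence $\rho(\pi_k)$ converges and $\sum_k\alpha_k|G_k|^2<\infty$. The Lipschitz property gives $|G_{k+1}|^2-|G_k|^2=O(\alpha_k|G_k|^2)$, so $|G_k|^2$ converges. Its limit is zero because $\sum_k\alpha_k=\infty$. Q.E.D.

To see that the extra hypothesis cannot be dropped, let $\theta$ be a scalar and put

$$F=\tfrac14\big(2+\sin(\theta^2)\big),\qquad p=\tfrac12e^{-\theta^2}F,\qquad q=\tfrac12e^{-\theta^2}(1-F).$$

Take two states with rewards $0$ and $1$, and the actions *stay* and *switch*. The policy switches with probability $p$ in the first state and $q$ in the second. Its second derivatives are bounded, and its average reward is $p/(p+q)=F$. The critic $f_w=w\,\partial\log\pi/\partial\theta$, fitted by least squares, satisfies the hypotheses of Theorem 2.

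Choose $\theta_0>0$ with $\cos(\theta_0^2)=1$, and let $\alpha_k=2\big(\sqrt{(k+2)/(k+1)}-1\big)\sim1/k$. By induction, $\theta_k=\theta_0\sqrt{k+1}$ and $G_k=\theta_k/2$, which tends to infinity. The same happens in a one-state episodic task whose three actions end with reward $1$, end with reward $0$, and continue with reward $0$, taken with probabilities $p$, $q$, and $1-p-q$.

## Footnotes

¹ This standard fact is what makes $Q^\pi$ well defined, and it concerns a single policy. Let $M$ be $\gamma$ times the state transition matrix of $\pi$. By assumption $M^t$ has a limit $M_\infty$, which is zero in the start-state case. For $t\ge1$ we have $(M-M_\infty)^t=M^t-M_\infty\to0$. Some power of $M-M_\infty$ therefore has norm below one, so the defining series converge geometrically.

## Appendix: Proof of Theorem 1

We begin with Howard's principle and its usual proof, phrased to compare $\pi'$ without a bonus against $\pi$ with one.

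**Lemma (Policy Improvement).** If

$$\sum_a[\pi'(s,a)-\pi(s,a)]\,Q^\pi_b(s,a)\ \ge\ b(s)\qquad\forall s\in\mathcal S, \tag{8}$$

then $\rho(\pi')\ge\rho_b(\pi)$. The same holds with both inequalities reversed.

**Proof:** Let $V(s)=\sum_a\pi(s,a)Q^\pi_b(s,a)$. Let $c=\rho_b(\pi)$ in the average-reward formulation and $c=0$ otherwise. Splitting off the first reward gives $Q_b^\pi(s,a)=\mathcal R^a_s+b(s)-c+\gamma\sum_{s'}\mathcal P^a_{ss'}V(s')$. So (8) says that $V(s)\le E\{r_{t+1}-c+\gamma V(s_{t+1})\mid s_t=s,\pi'\}$. Using this $n$ times,

$$V(s_0)\ \le\ E\Big\{\sum_{t=1}^n\gamma^{t-1}(r_t-c)+\gamma^nV(s_n)\ \Big|\ s_0,\pi'\Big\}.$$

In the start-state formulation, the left side is $\rho_b(\pi)$ and the right side tends to $\rho(\pi')$. In the average-reward formulation, dividing by $n$ gives $0\le\rho(\pi')-\rho_b(\pi)$ in the limit. The reversed case is identical. Q.E.D.

**Proof of Theorem 1:** Fix $\theta$ and $\varepsilon>0$. Let $\pi'$ be the policy at $\theta+h$. With $g$ as in (1), consider the two bonuses

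$$b_\pm(s)=h^Tg(s)\pm\varepsilon|h| .$$

By linearity, $Q^\pi_{b_\pm}=Q^\pi+O(|h|)$. Since $\pi$ is differentiable, it follows that

$$\sum_a[\pi'(s,a)-\pi(s,a)]\,Q^\pi_{b_\pm}(s,a)=h^Tg(s)+o(|h|).$$

For all small $h$, therefore, (8) holds for $b_-$ and its reverse holds for $b_+$. The lemma gives $\rho_{b_-}(\pi)\le\rho(\pi')\le\rho_{b_+}(\pi)$, which by (2) is

$$\Big|\rho(\pi')-\rho(\pi)-h^T\sum_s d^\pi(s)g(s)\Big|\ \le\ \varepsilon|h|\sum_s d^\pi(s). \tag{9}$$

As $\varepsilon$ was arbitrary, $\rho$ is differentiable at $\theta$, with gradient $\sum_s d^\pi(s)g(s)$. Q.E.D.

If only the partial derivatives of $\pi$ are assumed to exist, the case $l=1$ gives (3) one coordinate at a time.

**Countable MDPs.** With infinitely many states, some uniformity is needed for (3) even to make sense. Suppose the start state leads to state $n\ge1$ with probability $2^{-n}$, and there a final action earns $1$ or $0$, the former chosen with probability $(2+\sin(4^n\theta))/4$. Then for $\gamma>0$ the sum in (3) diverges at $\theta=0$.

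The proof extends to countable $\mathcal S$ and $\mathcal A$, with bounded rewards, under two conditions at the given $\theta$:

1. Each $\pi(s,\cdot)$ is differentiable in the $\ell^1$ norm, and $\sum_a|\pi'(s,a)-\pi(s,a)|=O(|h|)$ uniformly in $s$. This holds if $\mathcal A$ is finite and $\partial\pi/\partial\theta$ is bounded.
2. For all rewards bounded in absolute value by $1$, the series defining $Q^\pi$ converge, and their partial sums share a common bound. This holds if $\gamma<1$.

The lemma and its proof are unchanged. In the definition of $b_\pm$, replace $\varepsilon$ by $\varepsilon+e_\tau(s)$, where

$$e_\tau(s)=\sup_{0<|h|\le\tau}\frac1{|h|}\Big|\sum_a[\pi'(s,a)-\pi(s,a)]\,Q^\pi(s,a)-h^Tg(s)\Big|.$$

For small $\tau$ these functions are uniformly bounded, and they tend to zero pointwise as $\tau\to0$. Replacing $Q^\pi$ by $Q^\pi_{b_\pm}$ changes the sum over $a$ by $O(|h|^2)$, uniformly in $s$. So (8) and its reverse again hold for small $h$, and we obtain (9) with right side $|h|\sum_s d^\pi(s)[\varepsilon+e_\tau(s)]$. Since $\sum_s d^\pi(s)<\infty$, dominated convergence shows that the coefficient of $|h|$ tends to zero with $\varepsilon$ and $\tau$, and (3) follows. Q.E.D.
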